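\documentclass[oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Slepian inequality for American options under time-dependent Ornstein--Uhlenbeck processes}
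\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
European option prices do not reveal the speed of mean reversion of a time-dependent Ornstein--Uhlenbeck process, because the other coefficients can offset any increase in it. We ask how American prices depend on this hidden parameter, assumed nonnegative. We prove that an American put or call on such a process, or on its exponential, is worth no more than the same option on any continuous Gaussian process, Markovian or not, with the same one-dimensional marginals and smaller covariances. This follows from a version of Slepian's inequality for stopping times: every threshold rule for a nonsingular Gauss--Markov vector can be replaced, on any Gaussian vector with the same marginals and smaller covariances, by a randomized stopping time that has the same law and stops at stochastically better positions. The Markov assumption cannot be dropped. The same construction gives a necessary and sufficient condition for an American put to be worth at least as much on one Ornstein--Uhlenbeck process as on another, whatever their common mean curve.
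\end{abstract}

\section{Introduction}\label{sec:intro}

A model for American options is commonly fitted to European quotes first. These quotes fix at most the one-dimensional marginals of the underlying process, whereas the value of early exercise also depends on how the process is correlated across dates. The gap is plain for the time-dependent Ornstein--Uhlenbeck (OU) process
\begin{align}\label{eq:SDE}
    \rmd X_t=\theta(t)(\alpha(t)-X_t)\,\rmd t+\sigma(t)\,\rmd W_t,
\end{align}
used for interest rates by \cite{HW90} and, with constant coefficients, for commodity log-prices by \cite{Sch97}. The model has three functional parameters: the slope $\theta$, the pulling level $\alpha$, and the volatility $\sigma$. Its marginals have only two, the mean and the variance. The slope can be raised at will without moving a single European price.

\cite{ADG22} study the Optimal Stopping Problem (OSP) of the American put under \eqref{eq:SDE}. They characterize its Optimal Stopping Boundary (OSB) by an integral equation, give a formula for the price, and explore numerically the effect of varying one coefficient at a time. We consider the complementary question: what happens to the price if the marginals are kept and the correlations are lowered, either by raising the slope or by leaving the Markovian class altogether?

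Practitioners expect the price to go up. The usual explanation, given for Bermudan swaptions in \citet[Chapter 13]{AP10}, is that the holder chooses among several payoffs, and that the choice is worth more when these are less correlated. For a holder who sees the whole path this is the inequality of \cite{Sle62}, or its variant for unequal variances due to Sudakov and Fernique \citep{Fer75}. For a holder who must use a stopping time it is false in general, since correlation also carries information about the future (see Section~\ref{sec:examples}). Slepian's inequality does suffice when the discounted gain is a nonincreasing function of the time at which the OSB is hit. With time-dependent coefficients, however, the OSB need not be monotonic. The mixed derivatives of the gain, seen as a function of the path, then lack the sign required by Gaussian interpolation \citep{JPP83}.

The comparison results available for American options go in other directions. \cite{EJS98}, \cite{Hob98}, \cite{Eks04}, and \cite{Pag16} show that prices of convex claims increase with the volatility when the drift is kept fixed, a change that also raises European prices. \cite{HN19} fix the marginals, but optimize over martingale models, which excludes mean reversion.

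We prove that the expected answer is correct when the more correlated process is an OU process with nonnegative slope. The less correlated one may be any continuous Gaussian process with the same marginals (Theorem~\ref{th:american}). The reason is a comparison that involves no gain function (Theorem~\ref{th:slepian}): a threshold rule for a nonsingular Gauss--Markov vector can be transferred to any less correlated Gaussian vector with the same marginals, preserving the law of the stopping date and improving, date by date, the law of the stopped position. We build the new rule by revealing all the observations simultaneously in an auxiliary time and moving the thresholds with an explicit drift. The drift of each threshold involves no later dates, and this makes the outcome a stopping time. The construction also gives a comparison of Sudakov--Fernique type for the put. Between two OU processes, its hypothesis is necessary as well as sufficient for the prices to be ordered for every common mean curve (Theorem~\ref{th:SF}).

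The closest earlier result is due to \cite{RS87}. They prove that a negatively dependent sequence has an optimal stopping value at least as large as that of the independent sequence with the same marginals. Their theorem is not restricted to Gaussian laws, but its benchmark must have independent coordinates. Its Gaussian case is the value inequality of Theorem~\ref{th:slepian} for such a benchmark. \cite{RS91} ask which orderings of joint laws order the values and treat two particular families, and \cite{MR01} find the extreme values over all joint laws with given marginals. We know of no earlier comparison of this kind with a general Gauss--Markov benchmark. Viewing a Gaussian vector as the endpoint of a Brownian motion is a familiar device for Gaussian inequalities; see \cite{BM00}, \cite{Eld15}, and, with correlated Brownian motions and controlled drifts, \cite{vH18}. The triangular drift, and its use to produce a stopping time, appear to be new.

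Section~\ref{sec:formulation} fixes the notation. Section~\ref{sec:transfer} constructs the transferred rule, and Section~\ref{sec:main} derives the comparison theorems from it. Section~\ref{sec:examples} contains examples and counterexamples, and Section~\ref{sec:conclusions} discusses the scope of the results.

\section{Formulation of the problem}\label{sec:formulation}

Fix a horizon $T>0$ and a discount rate $\lambda\geq0$. By an \emph{OU process} we mean $X_t=m(t)+X_t^\circ$, where
\begin{align}\label{eq:OU}
    \rmd X_t^\circ=-\theta(t)X_t^\circ\,\rmd t+\sigma(t)\,\rmd W_t,\qquad X_0^\circ=0,
\end{align}
$W$ is a standard Brownian motion with natural filtration $(\cF_t)$, and $m,\theta,\sigma:[0,T]\to\R$ are continuous, with $\theta\geq0$ and $\sigma>0$. The solution of \eqref{eq:SDE} started at $x$ corresponds to $m'=\theta(\alpha-m)$ and $m(0)=x$. If $\theta>0$, every continuously differentiable mean curve $m$ arises in this way. The variance $v(t):=\Var(X_t)$ and the covariances satisfy
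\begin{align}\label{eq:cov}
    v'=\sigma^2-2\theta v,\qquad \Cov(X_s,X_t)=v(s)\exp\Big\{-\int_s^t\theta(u)\,\rmd u\Big\},\quad s\leq t.
\end{align}

The gain function $G$ is a put or a call with strike $A$, on the process or on its exponential:
\begin{align}\label{eq:gains}
    (A-x)^+,\qquad (x-A)^+,\qquad (A-e^x)^+,\qquad (e^x-A)^+,
\end{align}
with $A>0$ in the last two cases. For a Gaussian process $Y=(Y_t)_{t\in[0,T]}$ with continuous paths, the price of the American option is the value of the OSP
\begin{align*}
    \cV(Y):=\sup_{0\leq\tau\leq T}\E\big[e^{-\lambda\tau}G(Y_\tau)\big],
\end{align*}
where $\tau$ runs over the stopping times of the natural filtration of $Y$. Our lower bounds for $\cV(Y)$ remain valid in any larger filtration.

Most of the work is done with finitely many dates. For $n\geq2$, $z\in\R^n$, and $b\in\R^{n-1}$, the \emph{threshold rule} is
\begin{align*}
    \tau_b(z):=\min\big(\{j<n: z_j\leq b_j\}\cup\{n\}\big).
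\end{align*}
A \emph{Gauss--Markov vector} is a Gaussian vector $Z=(Z_1,\dots,Z_n)$ such that $(Z_i)_{i<l}$ and $(Z_k)_{k>l}$ are conditionally independent given $Z_l$, for each $l$. It is \emph{nonsingular} if its covariance matrix is invertible. An OU process observed at dates $0<t_1<\dots<t_n$ is such a vector.

A \emph{randomized stopping time} of a random vector $S=(S_1,\dots,S_n)$ is a random index $\rho\in\{1,\dots,n\}$ such that each event $\{\rho\leq j\}$ is determined by $S_1,\dots,S_j$ and an auxiliary random element $R$. Here $R$ is defined on an extension of the probability space and is independent of all the original variables. Conditioning on $R$ shows that randomized stopping times cannot earn more than the supremum over ordinary ones.

\section{Transfer of threshold rules}\label{sec:transfer}

We start by checking that threshold rules suffice for an OU process. The sign of the slope is essential here.

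\begin{proposition}[Reduction to threshold rules]\label{pr:threshold}\ \\
Let $X$ be an OU process, $G$ one of the puts in \eqref{eq:gains}, and $\varepsilon>0$. There are $n\geq2$ and $b\in\R^{n-1}$ such that, with $t_j:=jT/n$ and $\tau:=\tau_b(X_{t_1},\dots,X_{t_n})$,
\begin{align*}
    \E\big[e^{-\lambda t_\tau}G(X_{t_\tau})\big]\geq\cV(X)-\varepsilon.
\end{align*}
For $G(x)=(A-x)^+$ one can take all $b_j\leq A$. For the calls, the inequality holds with a rule of the form $\tau=\tau_b(-X_{t_1},\dots,-X_{t_n})$.
\end{proposition}

\begin{proof}
The process $e^{-\lambda t}G(X_t)$ is continuous and has an integrable supremum. Rounding stopping times up to $\{t_1,\dots,t_n\}$ shows that the value of the OSP restricted to these dates tends to $\cV(X)$. Fix $n$ such that it exceeds $\cV(X)-\varepsilon/2$.

Let $X^{j,x}$ be the process restarted from $x$ at time $t_j$, and let $V_j(x)$ be the supremum of $\E[e^{-\lambda(\tau-t_j)}G(X^{j,x}_\tau)]$ over the $(\cF_t)$-stopping times with values in $\{t_j,\dots,t_n\}$. By backward induction \citep[Section 1]{PS06}, it is optimal to stop at the first $j$ with $X_{t_j}\in\cD_j:=\{V_j=G\}$. For $j<n$ we have $V_j>0$, and so $\cD_j\subset\{G>0\}$. Moreover,
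\begin{align*}
    X_t^{j,x'}-X_t^{j,x}=(x'-x)\exp\Big\{-\int_{t_j}^t\theta(u)\,\rmd u\Big\}
\end{align*}
lies between $0$ and $x'-x$.

Take $j<n$, $x\in\cD_j$, and $x'<x$. For $G(x)=(A-x)^+$, it follows that $V_j(x')\leq V_j(x)+x-x'=A-x'$. For $G(x)=(A-e^x)^+$, put $c:=e^{x'-x}<1$. Since $(A-ce^y)^+\leq c(A-e^y)^++(1-c)A$, we get $V_j(x')\leq cV_j(x)+(1-c)A=A-e^{x'}$. In both cases $x'\in\cD_j$. Hence, the optimal rule is almost surely the threshold rule with $b_j=\sup\cD_j\in[-\infty,\infty)$. By dominated convergence, replacing the infinite thresholds by sufficiently negative numbers costs less than $\varepsilon/2$.

For the calls, take $x'>x$. The gain $(x-A)^+$ is handled by symmetry. For $(e^x-A)^+$, use $(ce^y-A)^+\leq c(e^y-A)^++(c-1)A$ with $c=e^{x'-x}>1$, which gives $V_j(x')\leq e^{x'}-A$.
\end{proof}

For the rest of this section, $Z$ is a nonsingular Gauss--Markov vector and $S$ is an arbitrary, possibly singular, Gaussian vector. Both have $n$ standard normal coordinates. Their correlation matrices are $\Gamma$ and $\Sigma$, respectively, and
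\begin{align*}
    \Delta:=\Gamma-\Sigma.
\end{align*}
The diagonal of $\Delta$ vanishes. No sign is imposed on its other entries unless stated.

Let $\cG$ be the class of smooth functions $g:\R\to\R$ whose derivatives of every positive order are bounded. For an auxiliary time $r\in[0,1)$, put $Z^r:=\sqrt{1-r}\,Z$. Given $a\in\R^{n-1}$, $y\in\R$, and $g\in\cG$, define
\begin{align*}
    F_j^g(r,a,y)&:=\E\big[g(y+Z_j^r)\Ind(\tau_a(Z^r)=j)\big], && 1\leq j\leq n,\\
    p_j(r,a)&:=\Pr(\tau_a(Z^r)=j), && 1\leq j\leq n,\\
    w_l(r,a)&:=\Pr(Z_i^r>a_i\text{ for all }i<l\mid Z_l^r=a_l), && 1\leq l\leq n-1.
\end{align*}
Thus $p_j=F_j^1$ and $w_1=1$. Conditional laws are always taken in their Gaussian version. We write $\partial_i$ for $\partial/\partial a_i$, with the convention $\partial_n:=0$, and set
\begin{align}\label{eq:beta}
    \beta_l(r,a):=\sum_{i<l}\Delta_{il}\,\partial_i\log w_l(r,a),\qquad 1\leq l\leq n-1.
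\end{align}

Suppose that $S$ is revealed gradually, as the endpoint of a Brownian motion $B$. At time $r$, the distances to the thresholds are $b_l-B_l(r)$, and $p_j$ gives the probability of stopping at $j$ as if the unrevealed part were correlated like $Z$. The error in the correlations produces a drift in $p_j$. The next proposition shows that moving the thresholds at speed $\beta$ cancels this drift for all $j$ at once. It relies on Lemmas~\ref{lm:F} and~\ref{lm:Lip}, which are proved at the end of the section.

\begin{proposition}[Moving thresholds]\label{pr:moving}\ \\
Let $b\in\R^{n-1}$, and let $B$ be a centered $n$-dimensional Brownian motion with $B(0)=0$ and covariance matrix $\Sigma$ per unit time. The system
\begin{align}\label{eq:a}
    a_l(r)=b_l-B_l(r)+\int_0^r\beta_l(u,a(u))\,\rmd u,\qquad 1\leq l\leq n-1,
\end{align}
has a unique continuous solution on $[0,1)$, and $a_l(r)$ is a measurable function of $(B_i(u))_{i\leq l,\,u\leq r}$. For all $g\in\cG$ and $j\leq n$,
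\begin{align}\label{eq:N}
    N_j^g(r):=F_j^g(r,a(r),B_j(r))-\sum_{i<j}\Delta_{ij}\int_0^r\partial_iF_j^{g'}(u,a(u),B_j(u))\,\rmd u
\end{align}
is a uniformly integrable martingale on $[0,1)$. In particular, $p_j(r,a(r))$ is a martingale, and
\begin{align}\label{eq:dp}
    \rmd p_j(r,a(r))=-\sum_{i\leq j}\partial_ip_j(r,a(r))\,\rmd B_i(r).
\end{align}
\end{proposition}

\begin{proof}
By Lemma~\ref{lm:Lip}, $\beta$ is continuous and globally Lipschitz in $a$, uniformly on compact subintervals of $[0,1)$. Picard iteration therefore solves \eqref{eq:a} uniquely for each path of $B$. Since $\beta_l$ depends on $a$ only through $a_1,\dots,a_l$, the first $l$ equations form a closed system. This gives the measurability claim.

Write $F=F_j^g$ and $D_i:=-\partial_i+\Ind(i=j)\partial_y$ for $i\leq n$. By the It\^o formula, $F(r,a(r),B_j(r))$ has local martingale part $\sum_i\int D_iF\,\rmd B_i$ and drift
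\begin{align}\label{eq:drift}
    \partial_rF+\frac12\sum_{i,l\leq n}\Sigma_{il}D_iD_lF+\sum_{l<n}\beta_l\,\partial_lF
    =-\sum_{i<l\leq n}\Delta_{il}D_iD_lF+\sum_{l<n}\beta_l\,\partial_lF,
\end{align}
where we used the heat equation \eqref{eq:heat} and $\Delta_{ii}=0$. As $\partial_lF=0$ for $l>j$, we have
\begin{align*}
    D_iD_lF=\partial_i\partial_lF-\Ind(l=j)\,\partial_i\partial_yF,\qquad i<l\leq n.
\end{align*}
By the factorization \eqref{eq:factor} and the definition \eqref{eq:beta},
\begin{align*}
    \sum_{i<l}\Delta_{il}\,\partial_i\partial_lF=\beta_l\,\partial_lF\qquad\text{for each }l<n.
\end{align*}
Hence, \eqref{eq:drift} reduces to $\sum_{i<j}\Delta_{ij}\partial_i\partial_yF=\sum_{i<j}\Delta_{ij}\partial_iF_j^{g'}$, and $N_j^g$ is a local martingale.

We have $|F(r,a,y)|\leq|g(0)|+\|g'\|_\infty(|y|+1)$, and Lemma~\ref{lm:F} gives $|\partial_iF_j^{g'}|\leq\|g'\|_\infty(1-r)^{-1/2}$. Thus $\sup_{r<1}|N_j^g(r)|$ is integrable, and $N_j^g$ is a uniformly integrable martingale. The choice $g=1$ gives \eqref{eq:dp}.
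\end{proof}

Letting $r\uparrow1$ turns the martingales $p_j(r,a(r))$ into a stopping rule.

\begin{proposition}[The transferred rule]\label{pr:transfer}\ \\
Let $b\in\R^{n-1}$ and $\tau:=\tau_b(Z)$. Let $\xi=(\xi_1,\dots,\xi_n)$ be jointly Gaussian with $S$. There are a randomized stopping time $\rho$ of $S$ and constants $c_{ij}>0$, $1\leq i<j\leq n$, with the following properties:
\begin{enumerate}[label=(\roman*)]
    \item $\Pr(\rho=j)=\Pr(\tau=j)$ for all $j$.
    \item If all the entries of $\Delta$ are nonnegative, then $\Pr(\rho=j,\,S_j\leq y)\geq\Pr(\tau=j,\,Z_j\leq y)$ for all $j$ and $y$.
    \item If $\eta_j$ is an affine function of $Z_j$ for each $j$, then
    \begin{align}\label{eq:linear}
        \E[\xi_\rho]-\E[\eta_\tau]=&\;\sum_j\Pr(\tau=j)\big(\E[\xi_j]-\E[\eta_j]\big)\nonumber\\
        &+\sum_{i<j}c_{ij}\big(\Cov(S_i,\xi_j-\xi_i)-\Cov(Z_i,\eta_j-\eta_i)\big).
    \end{align}
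\end{enumerate}
\end{proposition}

\begin{proof}
Let $C$ be the covariance matrix of $(S,\xi)$. On an extension of the probability space, take a $2n$-dimensional Brownian bridge $H$ with covariance function $(r\wedge u-ru)C$ and a uniform variable $U$ on $(0,1)$, independent of each other and of the original variables. Then
\begin{align*}
    (B(r),M(r)):=r\,(S,\xi-\E[\xi])+H(r),\qquad 0\leq r\leq1,
\end{align*}
has covariance function $(r\wedge u)C$. It is a Brownian motion in its own filtration, and it ends at $(S,\xi-\E[\xi])$. Let $a$ solve \eqref{eq:a}. The bounded martingale $p_j(r,a(r))$ converges almost surely, as $r\uparrow1$, to some $\Pi_j\geq0$, and $\sum_j\Pi_j=1$. Since $p_j$ does not depend on $a_l$ for $l>j$, Proposition~\ref{pr:moving} shows that $\Pi_j$ can be chosen as a function of $S_1,\dots,S_j$ and $H$. Therefore,
\begin{align*}
    \rho:=\min\big(\{j<n:\Pi_1+\dots+\Pi_j\geq U\}\cup\{n\}\big)
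\end{align*}
is a randomized stopping time of $S$, with $R=(H,U)$, and $\Pr(\rho=j\mid B,M)=\Pi_j$.

For $g\in\cG$ we have $|F_j^g(r,a,y)-g(y)p_j(r,a)|\leq\|g'\|_\infty\sqrt{1-r}$, so that $F_j^g(r,a(r),B_j(r))\to g(S_j)\Pi_j$. Taking expectations in \eqref{eq:N} and letting $r\uparrow1$ gives
\begin{align}\label{eq:master}
    \E[g(S_j)\Ind(\rho=j)]=\E[g(Z_j)\Ind(\tau=j)]+\sum_{i<j}\Delta_{ij}\,\E\int_0^1\partial_iF_j^{g'}(r,a(r),B_j(r))\,\rmd r.
\end{align}

(i)\ \ Take $g=1$ in \eqref{eq:master}.

(ii)\ \ If $g'\leq0$, then $\partial_iF_j^{g'}\geq0$ for $i<j$ by Lemma~\ref{lm:F}, and the sum in \eqref{eq:master} is nonnegative. Apply this to nonincreasing functions in $\cG$, with values in $[0,1]$, that converge pointwise to $\Ind(\cdot\leq y)$.

(iii)\ \ For $i<j$, set
\begin{align*}
    c_{ij}:=-\E\int_0^1\partial_ip_j(r,a(r))\,\rmd r,
\end{align*}
which is finite and positive by Lemma~\ref{lm:F}. Differentiating $\sum_kp_k=1$ gives $\partial_jp_j=-\sum_{k>j}\partial_jp_k$. The expected product of the square-integrable martingales $p_j(r,a(r))$ and $M_j(r)$ equals their expected covariation. Computing the latter from \eqref{eq:dp} and letting $r\uparrow1$, we obtain
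\begin{align}\label{eq:xi}
    \E\big[(\xi_j-\E[\xi_j])\Ind(\rho=j)\big]=\sum_{i<j}c_{ij}\Cov(S_i,\xi_j)-\sum_{k>j}c_{jk}\Cov(S_j,\xi_j).
\end{align}
The same computation with $B_j$ in place of $M_j$ yields
\begin{align*}
    \E[S_j\Ind(\rho=j)]=\sum_{i<j}c_{ij}\Sigma_{ij}-\sum_{k>j}c_{jk}.
\end{align*}
By \eqref{eq:master} with $g(y)=y$, the left-hand side also equals $\E[Z_j\Ind(\tau=j)]-\sum_{i<j}c_{ij}\Delta_{ij}$. Hence,
\begin{align*}
    \E[Z_j\Ind(\tau=j)]=\sum_{i<j}c_{ij}\Gamma_{ij}-\sum_{k>j}c_{jk}.
\end{align*}
As $\eta_j-\E[\eta_j]$ is a multiple of $Z_j$, this says that \eqref{eq:xi} holds for $(Z,\eta,\tau)$ in place of $(S,\xi,\rho)$, with the same constants. Subtracting the two identities, summing over $j$, and using (i) gives \eqref{eq:linear}.
\end{proof}

It remains to prove the two lemmas. The first is the only step of the construction that uses the Markov property of $Z$.

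\begin{lemma}[Derivatives of $F_j^g$]\label{lm:F}\ \\
Let $g\in\cG$ and $j\leq n$. The function $F=F_j^g$ is smooth on $[0,1)\times\R^{n-1}\times\R$, does not depend on $a_l$ for $l>j$, and satisfies $\partial_yF=F_j^{g'}$. With $D_i=-\partial_i+\Ind(i=j)\partial_y$,
\begin{gather}
    \partial_rF+\frac12\sum_{i,l\leq n}\Gamma_{il}D_iD_lF=0,\label{eq:heat}\\
    \partial_i\partial_lF=(\partial_i\log w_l)\,\partial_lF,\qquad i<l<n.\label{eq:factor}
\end{gather}
If $g$ is bounded, then $|\partial_iF|\leq\|g\|_\infty(1-r)^{-1/2}$ for all $i$. For $i<j$, we have $\partial_ip_j<0$, and $\partial_iF\geq0$ whenever $g\leq0$.
\end{lemma}

\begin{proof}
Write $F$ as an integral against the density of $Z^r$ and shift the first $n-1$ variables by $a$. The domain of integration becomes the fixed set $\{z:\tau_0(z)=j\}$, and the integrand is smooth with Gaussian decay. This gives the smoothness and the formula for $\partial_yF$. The event $\{\tau_a(Z^r)=j\}$ does not involve $a_l$ for $l>j$.

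Fix $(a,y)$ and let $f(z):=g(y+z_j)\Ind(\tau_a(z)=j)$. For $x\in\R^n$,
\begin{align*}
    F\big(r,a-(x_1,\dots,x_{n-1}),y+x_j\big)=\E\big[f(x+\sqrt{1-r}\,Z)\big].
\end{align*}
The right-hand side is annihilated by $\partial_r+\frac12\sum_{i,l}\Gamma_{il}\partial_{x_i}\partial_{x_l}$. At $x=0$ this is \eqref{eq:heat}.

Both sides of \eqref{eq:factor} vanish if $l>j$, so let $l\leq\min\{j,n-1\}$. Condition on $Z_l^r$ and differentiate with respect to the endpoint $a_l$ of its range of integration. The coordinates before and after $l$ are conditionally independent, and so
\begin{align}\label{eq:product}
    \partial_lF=\phi_r(a_l)\,w_l(r,a)\,e_l,
\end{align}
where $\phi_r$ is the centered normal density with variance $1-r$, $e_j:=g(y+a_j)$, and
\begin{align*}
    e_l:=-\E\big[g(y+Z_j^r)\,\Ind(Z_k^r>a_k\text{ for }l<k<j,\ Z_j^r\leq a_j)\bigm| Z_l^r=a_l\big],\qquad l<j.
\end{align*}
The condition $Z_j^r\leq a_j$ is omitted when $j=n$. For $i<l$, the only factor in \eqref{eq:product} that depends on $a_i$ is $w_l$, which is smooth and positive because $Z$ is nonsingular. This proves \eqref{eq:factor}. The bound and the signs are read off \eqref{eq:product}. For $g=1$ and $l<j$, nonsingularity gives $e_l<0$.
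\end{proof}

\begin{lemma}[Lipschitz continuity of the drift]\label{lm:Lip}\ \\
The function $\beta$ is continuous on $[0,1)\times\R^{n-1}$, and there is a constant $L$ such that $|\beta(r,a)-\beta(r,a')|\leq L(1-r)^{-1}|a-a'|$ for all $r$, $a$, and $a'$.
\end{lemma}

\begin{proof}
Since $w_l(r,a)=w_l(0,a/\sqrt{1-r})$, it suffices to show that $\log w_l(0,\cdot)$ has a bounded Hessian for $l\geq2$. The vector $(Z_i-\Gamma_{il}Z_l)_{i<l}$ is independent of $Z_l$ and has an invertible covariance matrix $K$. Thus $w_l(0,a)$ is a constant multiple of $h\big((a_i-\Gamma_{il}a_l)_{i<l}\big)$, where
\begin{align*}
    h(u):=\int_{(0,\infty)^{l-1}}\exp\Big\{-\frac12(u+z)^\top K^{-1}(u+z)\Big\}\,\rmd z.
\end{align*}
Marginals of log-concave functions are log-concave \citep{Pre73}, so $\log h$ is concave. On the other hand, $h(u)\exp\{u^\top K^{-1}u/2\}$ is the Laplace transform of a positive measure, and hence is log-convex. The Hessian of $\log h$ therefore lies between $-K^{-1}$ and $0$.
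\end{proof}

\section{The comparison theorems}\label{sec:main}

We first state the transfer of threshold rules for general marginals.

\begin{theorem}[Slepian's inequality for stopping times]\label{th:slepian}\ \\
Let $Z$ be a nonsingular Gauss--Markov vector in $\R^n$, and let $S$ be a Gaussian vector with the same one-dimensional marginals such that
\begin{align}\label{eq:slepian}
    \Cov(S_i,S_j)\leq\Cov(Z_i,Z_j)\qquad\text{for all }i<j.
\end{align}
For every $b\in\R^{n-1}$ there is a randomized stopping time $\rho$ of $S$ such that, for all $j\leq n$ and $y\in\R$,
\begin{align}\label{eq:domination}
    \Pr(\rho=j)=\Pr(\tau_b(Z)=j),\qquad \Pr(\rho=j,\,S_j\leq y)\geq\Pr(\tau_b(Z)=j,\,Z_j\leq y).
\end{align}
Consequently, if $g_1,\dots,g_n$ are nonincreasing and each $g_j(Z_j)$ is integrable, then
\begin{align}\label{eq:value}
    \sup_\tau\E[g_\tau(S_\tau)]\geq\sup_{b\in\R^{n-1}}\E\big[g_{\tau_b(Z)}(Z_{\tau_b(Z)})\big],
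\end{align}
where the first supremum is over the stopping times of $S$.
\end{theorem}

\begin{proof}
Standardizing the coordinates preserves \eqref{eq:slepian} and maps threshold rules to threshold rules. Thus \eqref{eq:domination} follows from Proposition~\ref{pr:transfer}(i)--(ii), applied with $\xi=0$. It says that the law of $S_j$ given $\rho=j$ is stochastically smaller than the law of $Z_j$ given $\tau_b(Z)=j$, and that the two conditioning events are equally likely. Hence, $\E[g_j(S_j)\Ind(\rho=j)]\geq\E[g_j(Z_j)\Ind(\tau_b(Z)=j)]$. Summing over $j$ and conditioning on the randomization gives \eqref{eq:value}.
\end{proof}

\begin{remark}[Necessity of the covariance condition]\ \\
Condition \eqref{eq:slepian} is exactly what is needed for \eqref{eq:domination} to hold on every subset of the dates. Indeed, the hypotheses of Theorem~\ref{th:slepian} pass to subvectors. Conversely, for two standardized coordinates, \eqref{eq:domination} forces $\{\rho=1\}=\{S_1\leq b_1\}$ almost surely. Comparing the means at the second date then gives $\Cov(S_1,S_2)\phi(b_1)\leq\Cov(Z_1,Z_2)\phi(b_1)$, where $\phi$ is the standard normal density.
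\end{remark}

We can now answer the question of Section~\ref{sec:intro}.

\begin{theorem}[American prices with fixed European prices]\label{th:american}\ \\
Let $X$ be an OU process as in \eqref{eq:OU}, and let $Y$ be a Gaussian process on $[0,T]$ with continuous paths. Assume that $Y_t$ and $X_t$ have the same law for each $t$, and that
\begin{align*}
    \Cov(Y_s,Y_t)\leq\Cov(X_s,X_t)\qquad\text{for all }s,t\in[0,T].
\end{align*}
Then $\cV(Y)\geq\cV(X)$ for each of the gain functions in \eqref{eq:gains}.
\end{theorem}

\begin{proof}
Given $\varepsilon>0$, take the dates and thresholds of Proposition~\ref{pr:threshold}. For the puts, apply \eqref{eq:value} with $Z_j=X_{t_j}$, $S_j=Y_{t_j}$, and $g_j=e^{-\lambda t_j}G$. For the calls, apply it with $Z_j=-X_{t_j}$, $S_j=-Y_{t_j}$, and $g_j(x)=e^{-\lambda t_j}G(-x)$. In both cases $\cV(Y)\geq\cV(X)-\varepsilon$.
\end{proof}

\begin{remark}[The hidden slope]\label{rmk:slope}\ \\
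Let $\wt\theta\geq\theta$ be continuous, and let $\wt X$ be the OU process with mean $m$, slope $\wt\theta$, and squared volatility $\sigma^2+2(\wt\theta-\theta)v$. By \eqref{eq:cov}, it has the same marginals as $X$ and no larger covariances. Thus, at fixed European prices, the American price is nondecreasing in the slope.

For $G(x)=(A-x)^+$ the price is also unbounded. Take $\wt\theta=\theta+k$, a level $K>0$, and $N$ distinct dates in $[T/2,T]$, and exercise at the first of them at which the gain exceeds $K$. At each date this has probability at least some $q>0$ that depends on neither $k$ nor $N$. The $N$ observations become independent as $k\to\infty$, so $\liminf_k\cV(\wt X)\geq e^{-\lambda T}K(1-(1-q)^N)$. Now let $N$ and then $K$ tend to infinity.
\end{remark}

\begin{remark}[The early-exercise premium as a lower bound]\ \\
Let $G(x)=(A-x)^+$, and let $X$ solve \eqref{eq:SDE} with $\sigma=1$ and continuously differentiable $\theta>0$ and $\alpha$. Theorem~1 of \cite{ADG22} expresses $\cV(X)$ through the OSB $b$ and the marginals of $X$ alone. Hence, every $Y$ as in Theorem~\ref{th:american} satisfies
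\begin{align*}
    \cV(Y)\geq&\; e^{-\lambda T}\E[(A-Y_T)^+]\\
    &+\int_0^Te^{-\lambda u}\,\E\big[\big(\lambda(A-Y_u)+\theta(u)(\alpha(u)-Y_u)\big)\Ind(Y_u\leq b(u))\big]\,\rmd u,
\end{align*}
with equality for $Y=X$. A scalar integral equation for $b$ thus bounds an OSP whose state may be infinite-dimensional.
\end{remark}

Identity \eqref{eq:linear} does not require equal variances. For a Gaussian process $Y$ with positive variance on $(0,T]$, define
\begin{align*}
    \Lambda^Y(s,t):=\frac{\Cov(Y_s,\,Y_s-e^{-\lambda(t-s)}Y_t)}{\sqrt{\Var(Y_s)}},\qquad 0<s<t\leq T.
\end{align*}
This measures how much the expected advantage of exercising at $s$ rather than at $t$ grows when $Y_s$ falls by one standard deviation. For an OU process, \eqref{eq:cov} gives
\begin{align}\label{eq:Lambda}
    \Lambda^X(s,t)=\sqrt{v(s)}\,\Big(1-\exp\Big\{-\int_s^t(\theta(u)+\lambda)\,\rmd u\Big\}\Big)\geq0.
\end{align}

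\begin{theorem}[Comparison with unequal variances]\label{th:SF}\ \\
Let $G(x)=(A-x)^+$. Let $X$ be a centered OU process, and let $Y$ be a centered Gaussian process on $[0,T]$ with continuous paths. Consider the conditions
\begin{align}\label{eq:SF}
    \Var(Y_t)\geq\Var(X_t)\quad\text{and}\quad\Lambda^Y(s,t)\geq\Lambda^X(s,t)\qquad\text{for all }0<s<t\leq T.
\end{align}
\begin{enumerate}[label=(\roman*)]
    \item If \eqref{eq:SF} holds, then $\cV(m+Y)\geq\cV(m+X)$ for every continuous function $m$.
    \item If $Y$ is also an OU process and $\cV(m+Y)\geq\cV(m+X)$ for every smooth function $m$, then \eqref{eq:SF} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)\ \ Given $\varepsilon>0$, take the dates $t_1,\dots,t_n$ and thresholds $b_1,\dots,b_{n-1}\leq A$ that Proposition~\ref{pr:threshold} provides for $m+X$. Set $b_n:=A$ and add an index $n+1$ that stands for never exercising. For $j\leq n$, let $Z_j$ and $S_j$ be the standardized versions of $X_{t_j}$ and $Y_{t_j}$, and put
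\begin{align*}
    \eta_j:=e^{-\lambda t_j}(A-m(t_j)-X_{t_j}),\qquad \xi_j:=e^{-\lambda t_j}(A-m(t_j)-Y_{t_j}).
\end{align*}
Let $Z_{n+1}$ and $S_{n+1}$ be standard normal and independent of the rest, and put $\eta_{n+1}=\xi_{n+1}:=0$. Let $\tau$ be the first $j\leq n$ with $m(t_j)+X_{t_j}\leq b_j$, or $n+1$ if there is none. This is a threshold rule for $Z$, and $\E[\eta_\tau]\geq\cV(m+X)-\varepsilon$.

We have $\E[\xi_j]=\E[\eta_j]$ and
\begin{align*}
    \Cov(S_i,\xi_j-\xi_i)=
    \begin{cases}
        e^{-\lambda t_i}\Lambda^Y(t_i,t_j), & i<j\leq n,\\
        e^{-\lambda t_i}\sqrt{\Var(Y_{t_i})}, & i<j=n+1.
    \end{cases}
\end{align*}
The same formulas hold for $(Z,\eta,X)$. By \eqref{eq:SF} and \eqref{eq:linear}, the transferred rule $\rho$ satisfies $\E[\xi_\rho]\geq\E[\eta_\tau]$. Finally, $\xi_\rho$ is at most the discounted gain of $m+Y$ at the date $t_{\rho\wedge n}$. Hence, $\cV(m+Y)\geq\cV(m+X)-\varepsilon$.

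(ii)\ \ We recover $\Lambda^X$ and $\Var(X_t)$ as limits of prices, using mean curves that do not depend on $X$. The same limits then hold for $Y$, and \eqref{eq:SF} follows.

Fix $0<s<t\leq T$ and $K\geq0$. Put $h(u):=(u-s)^2(u-t)^2$ and
\begin{align*}
    m_k(u):=A+e^{\lambda u}(kh(u)-K),\qquad \zeta_u:=(K-e^{-\lambda u}X_u)^+.
\end{align*}
The discounted gain of $m_k+X$ at time $u$ is $(\zeta_u-kh(u))^+$. We claim that
\begin{align}\label{eq:twodates}
    \lim_{k\to\infty}\cV(m_k+X)=\E\big[\max\{\zeta_s,\E[\zeta_t\mid\cF_s]\}\big].
\end{align}
Stopping times with values in $\{s,t\}$ give the lower bound. For the upper bound, let $0<\delta<(t-s)/2$ and let $\omega$ be the modulus of continuity of the path $\zeta$. For every stopping time $\tau$,
\begin{align*}
    (\zeta_\tau-kh(\tau))^+\leq\zeta_{s+\delta}\Ind(\tau\leq s+\delta)+\zeta_t\Ind(\tau>s+\delta)+\omega(2\delta)+\Big(\sup_u\zeta_u-k\delta^4\Big)^+.
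\end{align*}
As $\sup_u\zeta_u$ is integrable,
\begin{align*}
    \limsup_{k\to\infty}\cV(m_k+X)\leq\E\big[\max\{\zeta_{s+\delta},\E[\zeta_t\mid\cF_{s+\delta}]\}\big]+\E[\omega(2\delta)].
\end{align*}
Both $\zeta_u$ and the Brownian martingale $\E[\zeta_t\mid\cF_u]$ are continuous in $L^1$, so letting $\delta\downarrow0$ proves \eqref{eq:twodates}.

As $K\to\infty$, $\zeta_u-K\to-e^{-\lambda u}X_u$ in $L^1$. After subtracting $K$, the right-hand side of \eqref{eq:twodates} therefore tends to
\begin{align*}
    \E\big[\max\{-e^{-\lambda s}X_s,\,-e^{-\lambda t}\E[X_t\mid X_s]\}\big]=\frac{e^{-\lambda s}\Lambda^X(s,t)}{\sqrt{2\pi}},
\end{align*}
since the two centered Gaussian variables inside the maximum differ by one with standard deviation $e^{-\lambda s}\Lambda^X(s,t)$.

To recover the variance, take instead $K=0$ and $h(u)=(u-t)^2$. Then $\sup_u(\zeta_u-kh(u))^+$ decreases to $\zeta_t$, which is the gain from stopping at $t$. Hence, $\cV(m_k+X)\to\E[\zeta_t]=e^{-\lambda t}\sqrt{\Var(X_t)/(2\pi)}$.
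\end{proof}

The proof shows that two OU models are ordered for all American puts as soon as they are ordered for all puts with one or two exercise dates, the common mean curve being arbitrary in both cases. With constant coefficients, only two numbers have to be compared.

\begin{corollary}[Constant slope and volatility]\label{co:constant}\ \\
Let $G(x)=(A-x)^+$, and let $X$ and $\wt X$ be centered OU processes with positive constant coefficients $(\theta,\sigma)$ and $(\wt\theta,\wt\sigma)$. Then $\cV(m+\wt X)\geq\cV(m+X)$ for every smooth $m$ if and only if
\begin{align*}
    \Var(\wt X_T)\geq\Var(X_T)\qquad\text{and}\qquad\wt\sigma(\wt\theta+\lambda)\geq\sigma(\theta+\lambda).
\end{align*}
\end{corollary}

\begin{proof}
Here $v(s)=\sigma^2(1-e^{-2\theta s})/(2\theta)$. By \eqref{eq:Lambda}, $\Lambda^X(s,t)/((t-s)\sqrt s)\to\sigma(\theta+\lambda)$ as $t\downarrow s$ and then $s\downarrow0$. Thus \eqref{eq:SF} implies both inequalities.

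For the converse, note that if $0<c\leq c'$, then $u\mapsto(1-e^{-c'u})/(1-e^{-cu})$ is nonincreasing, from $c'/c$ to $1$, because $c/(e^{cu}-1)$ decreases in $c$. If $\wt\theta\geq\theta$, then $\wt v/v$ is nonincreasing, so the first inequality gives $\wt v\geq v$ on $(0,T]$, and both factors in \eqref{eq:Lambda} are ordered. If $\wt\theta<\theta$, the second inequality gives
\begin{align*}
    \frac{\wt v}{v}\geq\frac{\wt\sigma^2}{\sigma^2}\geq1,\qquad \frac{\Lambda^{\wt X}}{\Lambda^X}\geq\frac{\wt\sigma(\wt\theta+\lambda)}{\sigma(\theta+\lambda)}\geq1.
\end{align*}
In both cases \eqref{eq:SF} holds, and Theorem~\ref{th:SF} concludes the proof.
\end{proof}

In particular, two such models with the same volatility and different slopes are never ordered: each gives the strictly higher price for some common mean curve. This contrasts with Remark~\ref{rmk:slope}, where the volatility is recalibrated.

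\section{Examples and counterexamples}\label{sec:examples}

The first two examples apply Theorem~\ref{th:american} to processes that are in general not Markovian.

\begin{example}[Several factors]\ \\
Let $Y=m+X^{(1)}+\dots+X^{(d)}$, where the $X^{(k)}$ are independent centered OU processes with constant coefficients $(\theta_k,\sigma_k)$. The variance $v$ of $Y$ has a positive derivative. Take $\theta:=\min_k\theta_k$ and $\sigma^2:=v'+2\theta v$. By \eqref{eq:cov}, the OU process $X$ with these coefficients and mean $m$ has the marginals of $Y$, and its covariances are at least those of $Y$. Thus, the one-factor model with the slowest slope, fitted to the European prices of $Y$, never overprices the options in \eqref{eq:gains}.
\end{example}

\begin{example}[A stochastic cycle]\ \\
Let $X$ have constant $\theta$ and $\sigma$. For a frequency $\nu$ and independent Brownian motions $W^{(1)}$ and $W^{(2)}$, put
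\begin{align*}
    Y_t=m(t)+\sigma\int_0^te^{-\theta(t-u)}\big(\cos(\nu(t-u))\,\rmd W_u^{(1)}+\sin(\nu(t-u))\,\rmd W_u^{(2)}\big).
\end{align*}
Then $\Cov(Y_s,Y_t)=\Cov(X_s,X_t)\cos(\nu(t-s))$, and so $\cV(Y)\geq\cV(X)$ for every $\nu$.
\end{example}

The remaining examples concern the hypotheses.

\begin{example}[The Markov property is needed in Theorem~\ref{th:slepian}]\label{ex:markov}\ \\
Let $(Z_1,Z_2)$ be a standard Gaussian pair with correlation $\kappa\in(0,1)$, and let $Z_3=Z_1-Z_2+N$, where $N$ is an independent standard normal. Let $S_1$ and $S_2$ be independent standard normals, and let $S_3=(1-\kappa)(S_1-S_2)+N'$, where $N'$ is an independent centered normal chosen so that $\Var(S_3)=\Var(Z_3)$. The covariances agree, except that $\Cov(S_1,S_2)<\Cov(Z_1,Z_2)$.

Take $b=(0,0)$ and $\tau=\tau_b(Z)$. By symmetry, $\E[Z_3\Ind(\tau=3)]=0$, and $q:=\Pr(\tau=2)\to0$ as $\kappa\to1$. If $\rho$ satisfied \eqref{eq:domination}, we would have $\{\rho=1\}=\{S_1\leq0\}$ almost surely and $\E[S_3\Ind(\rho=3)]\leq0$. However, $\{\rho=3\}$ is independent of $N'$, so the Cauchy--Schwarz inequality gives
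\begin{align*}
    \frac{\E[S_3\Ind(\rho=3)]}{1-\kappa}=\E[(S_1-S_2)\Ind(S_1>0)]-\E[(S_1-S_2)\Ind(\rho=2)]\geq\frac1{\sqrt{2\pi}}-\sqrt{2q}.
\end{align*}
This is positive for $\kappa$ close to $1$.
\end{example}

\begin{example}[Theorem~\ref{th:american} has no mirror image]\label{ex:mirror}\ \\
Take $G(x)=(-x)^+$, $\lambda=0$, $X=W$, and $Y_t=\sqrt3\,t^{-1}\int_0^tW_u\,\rmd u$, with $Y_0=0$. The marginals agree, and for $0<s\leq t$,
\begin{align*}
    \Cov(Y_s,Y_t)=\frac s2\Big(3-\frac st\Big)\geq s=\Cov(X_s,X_t).
\end{align*}
As $G(W)$ is a submartingale, $\cV(X)=\E[G(W_T)]=\E[G(Y_T)]$. The process $Y$ generates the filtration of $W$. For $0<s<T$, the law of $Y_T$ given $\cF_s$ is normal, with a deterministic variance and mean $(sY_s+\sqrt3(T-s)W_s)/T$. The pair $(Y_s,W_s)$ is nonsingular, so with positive probability $Y_s$ is near $-1$ and $W_s$ is so large that $G(Y_s)>\E[G(Y_T)\mid\cF_s]$. Hence, $\cV(Y)>\cV(X)$ although $Y$ has the larger covariances. Slepian's condition alone therefore does not order the American prices of two Gaussian processes.
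\end{example}

\begin{example}[Threshold rules are needed in \eqref{eq:value}]\ \\
Take a centered Gaussian pair with standard deviations $1/4$ and $1$ and correlation $\kappa$, and let $g_1(x)=g_2(x)=-x$. The value over all stopping times is $|1/4-\kappa|/\sqrt{2\pi}$, which is twice as large for $\kappa=3/4$ as for $\kappa=0$. In the first case the regression coefficient exceeds $1$, as it would under a negative slope, and it is optimal to stop when the first observation is high.
\end{example}

\section{Concluding remarks}\label{sec:conclusions}

Among the continuous Gaussian models that match the marginals of an OU process with nonnegative slope and are no more correlated than it, the OU process itself gives the lowest American put and call prices. A lower estimate of the speed of mean reversion therefore yields a lower bound for the price, even if the true Gaussian model has several factors or memory. Example~\ref{ex:mirror} shows that an upper estimate does not yield an upper bound outside the Markovian class.

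The proof rests on the factorization \eqref{eq:factor}. For a Markovian benchmark, a small change in the correlation between two dates affects the law of the stopping date exactly as a shift of the later threshold does. Undoing these shifts leaves only terms with a definite sign, and it requires no knowledge of later observations.

We have not proved that the continuous-time inequalities are strict. Nor do our results cover Bermudan swaptions in the Hull--White model, where the slope also enters the gain function and the discounting. It would be interesting to know whether Theorem~\ref{th:slepian} extends to several exercise rights, for which the log-concavity used in Lemma~\ref{lm:Lip} is no longer evident.

\end{document}
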